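# Nearest Shrunken Centroids with Hidden, Overlapping and Collinear Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Nearest Shrunken Centroids (gNSC) models the dependence among genes through a supplied list of pathways. We show that the list can be dispensed with, and we quantify the cost. Suppose that the covariance of $d$ genes is explained, up to a factor $\kappa$, by unknown and possibly overlapping pathways of at most $b$ genes. Nothing is assumed about its eigenvalues or about the strength of individual correlations. A polynomial-time algorithm estimates the variance of every linear combination of genes, simultaneously, to within a factor $\kappa^{10}(1+o(1))$ from $n\gg b^2(b+\log d)$ samples. This yields a shrunken centroid rule that needs no annotation. It also yields Bayes-consistent sparse discriminant analysis and exact gene network recovery with no condition number in the sample size. For well-conditioned data the requirement falls to $b^2\log d$. Under the planted clique conjecture the exponent $2$ cannot be lowered, although about $b$ samples suffice given either the annotation or unlimited time.

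## 1 Introduction

Expression studies measure far more genes than samples, so a classifier cannot use the full covariance matrix. Nearest Shrunken Centroids (NSC; Tibshirani et al. 2002) keeps only the diagonal, and its worst-case loss grows with the condition number of the correlation matrix (Bickel and Levina 2004). Yang, Han, Irizarry and Liu (2014) introduced gNSC, which inverts the covariance within each pathway. Such inversion can cope with genes that are almost collinear, but someone must first say which genes belong together. Recent pathway models also take an annotation as input (Mauri et al. 2026). Annotations are incomplete, and they overlap: the 10,990 genes analyzed by Yang et al. fill 88,396 pathway positions. This raises the question of what the annotation provides that the data cannot.

Existing methods leave this question open. Efficient sparse discriminant rules rely on eigenvalue conditions (Cai and Zhang 2019). Thresholding (Bickel and Levina 2008) controls an additive error, which says nothing about directions of small variance. Masked covariance estimators take the mask as given (Levina and Vershynin 2012). Block selection methods form groups from pairwise correlations (Tan, Witten and Shojaie 2015; Devijver and Gallopin 2018), and these can miss a decisive dependence. The closest work avoids condition numbers in special cases. Kelner et al. (2020) treat attractive and walk-summable graphical models. For sparse regression, Kelner et al. (2021, 2023, 2024) treat, respectively, a known graph of small treewidth, a known covariance with few outlying eigenvalues, and designs that a diagonal rescaling repairs. With hidden pathways the graph and the covariance are unknown, and most eigenvalues may be arbitrarily small.

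We construct a procedure for this setting, called hidden-group NSC (hNSC). The table lists the sample sizes at which the covariance can be estimated in relative error.

| Pathways | Time | Samples | Result |
|---|---|---|---|
| given | polynomial | $b+\log d$ | Proposition 3.1 |
| hidden | $d^{O(b)}$ | $b\log d$ | Proposition 3.1 |
| **hidden** | **polynomial** | $b^2(b+\log d)$ | **Theorem 3.1** |
| hidden, and well-conditioned or independent | polynomial | $b^2\log d$ | Theorem 3.1, Proposition 3.1 |

Theorem 3.4 shows that the exponent in the last row is optimal under the planted clique conjecture. Apart from logarithms and constants, the value of the annotation is therefore computational.

The main new tool is a matrix norm built from a rough covariance estimate $M$ and the entrywise product $M\circ M^{-1}$. The norm is computable without knowing the pathways, yet it measures the size of a matrix on them, however collinear they are. The product $M\circ M^{-1}$ is the relative gain array of Bristol (1966). We borrow two further ideas. Comparing smoothers through the fact that they commute is due to Goldenshluger and Lepski (2011). Refining an approximation along a decreasing ridge is used in spectral sparsification (Kapralov et al. 2014).

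Section 2 reviews gNSC and masks. Section 3 gives the model, the algorithm and its guarantees. Section 4 applies them to gene networks. All proofs are in Appendix A.

## 2 Background

### 2.1 Group Nearest Shrunken Centroids (gNSC)

We observe $n/2$ samples from each of two equally likely classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^d$, where $d\ge3$ and $\Sigma\succ0$. Put
$$\Omega=\Sigma^{-1},\qquad \delta=\mu_2-\mu_1,\qquad \beta^*=\Omega\delta,\qquad \Delta^2=\delta^T\Omega\delta .$$
The pooled within-class covariance $\hat\Sigma$, the difference $\hat\delta$ of the sample means, and their midpoint $\hat\mu$ are independent.

Let $\beta$ depend on $(\hat\Sigma,\hat\delta)$, and let $\angle(\beta)$ be its angle to $\beta^*$ in the inner product $u^T\Sigma v$. Averaged over $\hat\mu$, the rule $\operatorname{sign}\{\beta^T(x-\hat\mu)\}$ has error
$$\bar\Phi\Big(\frac{\Delta\cos\angle(\beta)}{2\sqrt{1+1/n}}\Big),$$
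where $\bar\Phi$ is the standard normal tail. The Bayes error is $\bar\Phi(\Delta/2)$.

Given pathways $G_1,\dots,G_K$, gNSC uses $\beta=\sum_k\hat\Sigma_k^{-1}\tilde\delta_k$. Here $\tilde\delta_k$ is a shrunken version of $\hat\delta$ on $G_k$, and $\hat\Sigma_k^{-1}$ is the inverse covariance estimate on $G_k$, padded with zeros.

### 2.2 Masks

A *mask of width $b$* is a matrix $W=\sum_kw_kw_k^T$ with unit diagonal, where the support $G_k$ of each $w_k\in\mathbb R^d$ has at most $b$ elements. The number $w_{kj}^2$ is the share of gene $j$ assigned to pathway $k$. For a partition, $w_k$ is the indicator of $G_k$. By Carathéodory's theorem we may assume that $K\le d^2$.

Write $\circ$ for the entrywise product. Then
$$v^T(W\circ A)v=\sum_k(w_k\circ v)^TA(w_k\circ v),\tag{2.1}$$
so $W\circ A$ involves $A$ only within pathways. We often use the Schur product theorem: if $V\succeq0$ and $A\preceq B$, then $V\circ A\preceq V\circ B$.

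## 3 Method

We write $\|v\|_M^2=v^TMv$ and $D_v=\operatorname{diag}(v)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The relation $A\approx_\gamma B$ means $\gamma^{-1}B\preceq A\preceq\gamma B$. As in Bickel and Levina (2004), Kantorovich's inequality gives
$$M\approx_\gamma\Sigma\quad\Longrightarrow\quad\angle(M^{-1}\delta)\le\arccos\frac{2\gamma}{1+\gamma^2}\le\log\gamma.\tag{3.1}$$
Constants $C$ depend only on the parameter $\kappa$ below, and at most polynomially. Throughout, $0<\epsilon\le1$.

### 3.1 Model

Our only assumption on the covariance is the following.

**(A1)** There is a mask $W$ of width $b$ such that $W\circ\Sigma\preceq\kappa\Sigma$ and $W\circ\Omega\preceq\kappa\Omega$.

The algorithm receives $b$ and $\kappa\ge1$, but not $W$. Let $\chi$ be the condition number of the correlation matrix, and define
$$L=\min\{b+\log d,\ \chi^4\log d\}.$$

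**Remark 3.1.** Suppose that $\Sigma\approx_{\sqrt\kappa}D$, where $D$ is block diagonal in some ordering of the genes, with blocks of size at most $b$. Then (A1) holds with the partition mask. The blocks are arbitrary, and the dependence between them may be dense.

**Remark 3.2.** Overlap gives further examples. Let $\Sigma$ be circulant in an unknown ordering, with eigenvalues $f(\omega)$ such that $\log f$ is $\sqrt b$-Lipschitz on the circle. Take the $w_k$ to be the shifts of a normalized binomial window of length $b$. Masking convolves $f$ and $1/f$ with weights proportional to $\cos^{2b-2}(\omega/2)$. Under these weights $e^{\sqrt b|\omega|}$ has bounded mean. Hence (A1) holds with an absolute constant $\kappa$, while $\chi$ can be $e^{\pi\sqrt b}$.

**Remark 3.3.** Pairwise correlations need not reveal the groups. Let $x_1,x_3,\xi$ be independent standard normals, and let $x_2=x_1+\eta x_3+\eta^2\xi$. The correlations of $x_3$ with the other two genes are at most $\eta$. Yet separating $x_3$ from them changes the variance of $x_2-x_1-\eta x_3$ from $\eta^4$ to more than $2\eta^2$.

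We first record three benchmarks. The first says that (A1) justifies gNSC when shared genes are weighted by $w_k$.

**Proposition 3.1.** *(Benchmarks) Under (A1), $W\circ\Sigma\approx_\kappa\Sigma$. Each of the following holds with probability at least $1-d^{-2}$.*

*(i) If $n\ge C(b+\log d)/\epsilon^2$, then $\sum_kD_{w_k}\hat\Sigma_k^{-1}D_{w_k}\approx_{\kappa e^\epsilon}\Omega$.*

*(ii) If $n\ge Cb\log d/\epsilon^2$, an exhaustive search finds $M\approx_{\kappa^3e^\epsilon}\Sigma$ without knowing $W$.*

*(iii) If $\Sigma$ is exactly block diagonal with unknown blocks of size at most $b$, and $n\ge Cb^2\log d/\epsilon^2$, a polynomial-time merging rule finds $M\approx_{e^\epsilon}\Sigma$.*

The proof of (iii) uses the independence of the blocks. The general case needs a different method.

### 3.2 Hidden-Group Nearest Shrunken Centroids

For $M\succ0$, let $R_M=M\circ M^{-1}$. For a $d\times d$ matrix $X$, let $|X|_M^2=\operatorname{tr}(X^TR_MXM)$. Define the *local norms* of a vector $y$ and of a symmetric matrix $N$ by
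$$[y]_M=\sup\{y^T(\phi\circ z):\ \|\phi\|_{R_M}\le1,\ \|z\|_M\le1\},$$
$$[N]_M=\sup\Big\{\sum_{i,j}N_{ij}X_{ij}Y_{ji}:\ |X|_M\le1,\ |Y|_M\le1\Big\}.$$
Both are spectral norms of matrices that are linear in the argument:
$$[y]_M=\|M^{-1/2}D_yR_M^{-1/2}\|,$$
$$[N]_M=\big\|(R_M^{-1/2}\otimes M^{-1/2})\,D_{\operatorname{vec}N}\,(M^{-1/2}\otimes R_M^{-1/2})\big\|.$$
For diagonal $M$ they equal $\max_j|y_j|/\sqrt{M_{jj}}$ and $\max_{i,j}|N_{ij}|/\sqrt{M_{ii}M_{jj}}$. We write $[\cdot]_M^*$ for the dual of the vector norm.

Set
$$\Gamma=4\kappa^{10},\qquad\tau=\kappa\Gamma^2,\qquad\kappa_1=\kappa e^{\epsilon/24},\qquad\Lambda=I\circ\hat\Sigma,\qquad\hat\Sigma_t=\hat\Sigma+t\Lambda .$$

**Covariance step.** Start with $t=2d$ and $M=t\Lambda$, and repeat the following.

1. Halve $t$.
2. Find a feasible pair of symmetric matrices $(S,V)$ that solves, to within $n^{-1/2}$, the semidefinite program
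$$\min\ [S-\hat\Sigma_t]_M\quad\text{subject to}\quad 0\preceq V\preceq2\tau b\,R_M^{-1},\qquad V\circ\hat\Sigma_t\approx_{\kappa_1}S.\tag{3.2}$$
3. Replace $M$ by $V\circ V\circ\hat\Sigma_t$.
4. If $2\Gamma t\Lambda\preceq\epsilon M$, return $\hat M=M$.

Every iteration uses the same sample. The matrix $V$ acts as a mask, but it need not be sparse or close to $W$. The algorithm makes no attempt to identify the pathways.

**Shrinkage step.** The hNSC direction is
$$\hat\beta=\arg\min\big\{\|\beta\|_{\hat M}:\ [\beta-\hat M^{-1}\hat\delta]_{\hat M^{-1}}\le\lambda\big\}.\tag{3.3}$$
When $\hat M$ is diagonal, this soft-thresholds the standardized mean differences, as NSC does.

### 3.3 Theoretical Properties of hNSC

#### 3.3.1 *Estimation Consistency.*

Our main result controls all directions at once.

**Theorem 3.1.** *(Relative Covariance Estimation) Assume (A1) and $n\ge Cb^2L/\epsilon^2$. With probability at least $1-d^{-2}$, the covariance step stops after $O(\log(d\chi\kappa/\epsilon))$ iterations, takes time polynomial in $(n,d,\log\chi)$, and returns*
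$$\hat M\approx_{\kappa^{10}e^{\epsilon}}\Sigma .$$
*In particular, $Cb^2(b+\log d)/\epsilon^2$ samples suffice whatever the eigenvalues of $\Sigma$.*

#### 3.3.2 *Misclassification Consistency.*

We consider two forms of sparsity.

**(A2)** The vector $\delta$ has at most $p$ nonzero entries.

**(A3)** The vector $\beta^*$ has at most $p$ nonzero entries.

**Theorem 3.2.** *(Shrunken Centroids without Annotation) Assume (A1) and (A2). Take $\lambda=C_1\sqrt{L/n}$ with $C_1=C_1(\kappa)$ large enough, and suppose that*
$$n\ge CL\Big(\frac{b^2}{\epsilon^2}+\frac{pb}{\epsilon^4\Delta^2}\Big).$$
*Then, with probability at least $1-1/d$,*
$$\angle(\hat\beta)\le\arccos\frac{2\gamma}{1+\gamma^2}+\epsilon,\qquad\gamma=\kappa^{10}e^\epsilon .$$

Any known upper bound for $L$, such as $b+\log d$, may replace it in this statement. Yang et al. assume that each active pathway carries a signal bounded away from zero. For disjoint pathways this gives $p=O(b\Delta^2)$, so the required sample size does not grow with the number of active pathways. If $\kappa=1+a$ with $a\le1$, then $1-\cos\angle(\hat\beta)=O(a^2+\epsilon^2)$. The loss is thus quadratic in the misspecification, as in their theorem for known pathways.

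Under (A3) this loss can be removed. Compute $\hat M$ with $\epsilon=1$, put $r=\tau\sqrt{\Gamma pb}$, and solve the convex program
$$\check\beta\in\arg\max\big\{\beta^T\hat\delta:\ \|\beta\|_{\hat\Sigma}\le1,\ [\beta]^*_{\hat M}\le r\big\}.\tag{3.4}$$

**Theorem 3.3.** *(Bayes Consistency) Assume (A1), (A3) and*
$$n\ge CL\Big(b^2+\frac{pb}{\epsilon^4\min(1,\Delta^2)}\Big).$$
*Then $\angle(\check\beta)\le\epsilon$ with probability at least $1-1/d$.*

The Bayes error is therefore approached in polynomial time for every fixed $\kappa$. The sample size is linear in $p$, and no restricted eigenvalue condition is needed.

### 3.4 The Price of Hidden Pathways

The *planted clique conjecture* is the following statement. For every $\alpha\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(2m,1/2)$, with vanishing error probabilities, from the same graph with a clique planted on $\lceil m^{1/2-\alpha}\rceil$ random vertices.

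Fix $c>2$ and put $d=\lceil b^c\rceil$. Let $\mathcal P_b$ consist of the models in which $\Sigma$ is block diagonal with unknown blocks of size at most $b$, $\chi\le2$, and (A2) holds with $p\le2b\Delta^2$.

**Theorem 3.4.** *(Computational Lower Bound) Assume the planted clique conjecture and fix $\eta>0$. No randomized polynomial-time algorithm using $n=2b^2$ samples achieves $\angle(\beta)\le b^{-\eta}$ with probability at least $2/3$, uniformly over $\mathcal P_b$ for all large $b$. This remains true if $\delta$ is supplied.*

**Remark 3.4.** On $\mathcal P_b$, Theorem 3.2 attains this accuracy with $Cb^{2+4\eta}\log d$ samples. With the annotation, or with exhaustive search, $Cb^{1+2\eta}\log d$ samples suffice. Indeed, since $\chi\le2$, soft-thresholding $\hat\delta_j$ at $C(\hat\Sigma_{jj}\log d/n)^{1/2}$ gives $\|\tilde\delta-\delta\|_\Omega^2\le Cp\log d/n$ with high probability. One then applies Proposition 3.1 and (3.1). As $\eta\downarrow0$, the optimal polynomial-time exponent tends to $2$, while an exponent tending to $1$ suffices with the annotation.

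## 4 Application

The same tools recover gene networks. Misra, Vuffray and Lokhov (2020) showed that a sparse Gaussian graphical model can be learned without a condition number bound, in time exponential in the degree. Under (A1), polynomial time suffices, with no restriction on the signs of the interactions.

**Corollary 4.1.** *Assume (A1). Suppose that each row of $\Omega$ has at most $p$ nonzero entries, and that $|\Omega_{ij}|\ge\varrho\sqrt{\Omega_{ii}\Omega_{jj}}$ whenever $\Omega_{ij}\ne0$. Let $\beta^{(j)}$ solve (3.4) with $\hat\delta$ replaced by the coordinate vector $e_j$. If $n\ge CL(b^2+pb/\varrho^4)$, then with probability at least $1-1/d$, for all $i,j$,*
$$\Omega_{ij}\ne0\quad\Longleftrightarrow\quad|\beta^{(j)}_i|>\tfrac12\varrho\,\beta^{(i)}_i .$$

**Remark 4.1.** The results are theoretical. Program (3.2) involves $d^2\times d^2$ matrices and is not a genome-scale implementation. We have not optimized the dependence on $\kappa$. When the pathways are both dependent and severely collinear, our bounds leave the optimal power of $b$ between $2$ and $3$.

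## Appendix A: Proofs

### A.1 Properties of the Local Norms

In this subsection $M\succ0$ is arbitrary and $R=R_M$. Any $M$-orthonormal basis $z_1,\dots,z_d$ satisfies $\sum_cz_cz_c^T=M^{-1}$. Therefore
$$\sum_c\|\phi\circ z_c\|_M^2=\|\phi\|_R^2,\qquad\text{and so}\qquad\|\phi\circ z\|_M\le\|\phi\|_R\|z\|_M.\tag{P.1}$$
If $M\approx_\gamma M'$, then $R_M\approx_{\gamma^2}R_{M'}$. Hence the local norms of $M$ and $M'$ agree within a factor $\gamma^3$.

The first lemma says that an object which is small on the pathways has small local norm.

**Lemma A.1.** *Let $W$ be a mask with $W\circ M\preceq\sigma M$. Call a vector local if it is supported on some $G_k$.*

*(a) If $|y^Tu|\le\zeta\|u\|_M$ for all local $u$, then $[y]_M\le\sigma\zeta$.*

*(b) If $|u^TNv|\le\zeta\|u\|_M\|v\|_M$ for all local $u$ and $v$, possibly on different pathways, then $[N]_M\le\sigma^2\zeta$.*

*Proof.* The Schur product theorem gives $W\circ R=(W\circ M)\circ M^{-1}\preceq\sigma R$.

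(a) We have $\phi\circ z=\sum_k(w_k\circ\phi)\circ(w_k\circ z)$, and each term is local. By (P.1), Cauchy–Schwarz and (2.1),
$$y^T(\phi\circ z)\le\zeta\sum_k\|w_k\circ\phi\|_R\|w_k\circ z\|_M\le\sigma\zeta\|\phi\|_R\|z\|_M .$$

(b) We first show that, for all $X$ and $Y$,
$$\|M^{1/2}(X\circ Y^T)M^{1/2}\|_*\le|X|_M|Y|_M.\tag{P.2}$$
Write $X=\sum_a\phi_az_a^T$ and $Y=\sum_c\psi_cz_c^T$. Then $|X|_M^2=\sum_a\|\phi_a\|_R^2$, $|Y|_M^2=\sum_c\|\psi_c\|_R^2$, and
$$X\circ Y^T=\sum_{a,c}(\phi_a\circ z_c)(\psi_c\circ z_a)^T .$$
The left side of (P.2) is thus at most $\sum_{a,c}\|\phi_a\circ z_c\|_M\|\psi_c\circ z_a\|_M$. Cauchy–Schwarz and (P.1) give (P.2).

Now put $X^{kl}=D_{w_k}XD_{w_l}$ and $Y^{lk}=D_{w_l}YD_{w_k}$. The matrices $T^{kl}=X^{kl}\circ(Y^{lk})^T$ sum to $X\circ Y^T$, and $T^{kl}$ is supported on $G_k\times G_l$. A singular value decomposition of $M^{1/2}T^{kl}M^{1/2}$ writes $T^{kl}=\sum_is_iu_iv_i^T$, with $u_i,v_i$ local and of unit $M$-norm. Hence, by (P.2),
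$$\langle N,T^{kl}\rangle\le\zeta\sum_is_i\le\zeta|X^{kl}|_M|Y^{lk}|_M .$$
Finally,
$$\sum_{k,l}|X^{kl}|_M^2=\operatorname{tr}\{X^T(W\circ R)X(W\circ M)\}\le\sigma^2|X|_M^2,$$
and the same holds for $Y$. Sum over $(k,l)$ and apply Cauchy–Schwarz. ∎

The next two lemmas explain the constraint on $V$ in (3.2). True masks satisfy it, and the entrywise square of a matrix satisfying it suppresses noise.

**Lemma A.2.** *If $W$ is a mask of width $b$ and $W\circ M\preceq\sigma M$, then $W\preceq\sigma b\,R^{-1}$.*

*Proof.* Put $A_\phi=M^{1/2}D_\phi M^{-1/2}$. Then $\phi^TR\psi=\operatorname{tr}(A_\phi A_\psi^T)$ and $\sum_kA_{w_k}^TA_{w_k}\preceq\sigma I$. The matrix $A_{w_k}A_\phi^T$ has rank at most $b$, so
$$\phi^TRWR\phi=\sum_k\{\operatorname{tr}(A_{w_k}A_\phi^T)\}^2\le b\sum_k\|A_{w_k}A_\phi^T\|_F^2\le\sigma b\,\phi^TR\phi .\qquad∎$$

**Lemma A.3.** *If $0\preceq V\preceq BR^{-1}$ and $V\circ M\preceq\sigma M$, then $\pm V\circ V\circ N\preceq\sigma B[N]_M\,M$ for every symmetric $N$.*

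*Proof.* For $v\in\mathbb R^d$, take $X=VD_v$. Then $v^T(V\circ V\circ N)v=\sum_{i,j}N_{ij}X_{ij}X_{ji}$. The first hypothesis gives $VRV\preceq BV$. Therefore
$$|X|_M^2=v^T\{(VRV)\circ M\}v\le B\,v^T(V\circ M)v\le\sigma B\|v\|_M^2 .\qquad∎$$

**Lemma A.4.** *Under the hypotheses of Lemma A.2, every $v$ with at most $p$ nonzero entries satisfies $[v]_M^*\le\sigma\sqrt{pb}\,\|v\|_M$.*

*Proof.* Let $(z_a)$ be an $M$-orthonormal basis of the vectors supported on the support of $v$. Write $w_k\circ v=\sum_ac_{ka}z_a$, so that $\sum_{k,a}c_{ka}^2\le\sigma\|v\|_M^2$. With $\phi_a=\sum_kc_{ka}w_k$,
$$v=\sum_kw_k\circ w_k\circ v=\sum_a\phi_a\circ z_a .$$
Lemma A.2 gives $\|\phi_a\|_R^2\le\sigma b\sum_kc_{ka}^2$. Thus $[v]^*_M\le\sum_a\|\phi_a\|_R\le\sigma\sqrt{pb}\,\|v\|_M$. ∎

### A.2 Probability Bounds

Let $Z=\hat\Sigma-\Sigma$. We use a standard Wishart bound (Davidson and Szarek 2001). Fix a set of $q$ genes, and let $x\ge1$ and $n\ge C(q+x)$. With probability at least $1-2e^{-x}$, all $u,v$ supported on that set satisfy
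$$|u^TZv|\le C\sqrt{(q+x)/n}\,\|u\|_\Sigma\|v\|_\Sigma.\tag{P.3}$$
Let $\mathcal E$ be the event that (P.3) holds with $x=10\log d$ for every union $G_k\cup G_l$ and every pair of genes. Then $\mathbb P(\mathcal E)\ge1-d^{-2}$.

The identity matrix is a mask of width one, and
$$I\circ\Sigma\preceq\chi\Sigma,\qquad I\circ\Omega\preceq\chi\Omega.\tag{P.4}$$

**Lemma A.5.** *Assume (A1). Let $A$ be fixed, with $A\approx_\Gamma\Sigma$ or $A\approx_\Gamma\Omega$. If $y$ is centered Gaussian with covariance at most $A$, then $[y]_A\le C\sqrt L$, both in expectation and with probability at least $1-d^{-2}$.*

*Proof.* We have $W\circ A\preceq\tau A$ and $I\circ A\preceq\Gamma^2\chi A$. The supremum of $y^Tu/\|u\|_A$ over $u$ supported on $G$ is $\|A_{GG}^{-1/2}y_G\|_2$. This is the norm of a Gaussian vector with covariance at most $I$. In both senses, its maximum is at most $C\sqrt{b+\log d}$ over pathways and $C\sqrt{\log d}$ over single genes. Apply Lemma A.1(a) to each mask and take the smaller bound. ∎

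### A.3 Proof of Proposition 3.1

Let $H=\sum_kD_{w_k}\Sigma_k^{-1}D_{w_k}$, where $\Sigma_k^{-1}$ is the padded inverse of $\Sigma_{G_kG_k}$. Since $\Sigma_k^{-1}\preceq\Omega$, we have $H\preceq W\circ\Omega$. By Cauchy–Schwarz,
$$y^Tv=\sum_k(w_k\circ y)^T(w_k\circ v)\le\|y\|_H\|v\|_{W\circ\Sigma},$$
so $H\succeq(W\circ\Sigma)^{-1}$. Thus
$$\kappa^{-1}\Omega\preceq(W\circ\Sigma)^{-1}\preceq H\preceq\kappa\Omega .$$
This proves that $W\circ\Sigma\approx_\kappa\Sigma$. On $\mathcal E$ we have $\hat\Sigma_k^{-1}\approx_{e^\epsilon}\Sigma_k^{-1}$ for every $k$, which proves (i).

For (ii) and (iii), apply (P.3) with $x=4q\log d$ to all sets of size $q\le2b$. With probability at least $1-d^{-2}$, the relative error on every such set is at most $\zeta_q=C_0\sqrt{q\log d/n}\le1/2$.

(ii) Let $a=e^{\epsilon/5}$. As quadratic forms on $b$-sparse vectors, $\hat\Sigma\approx_a\Sigma$. By (2.1), $V\circ\hat\Sigma\approx_aV\circ\Sigma$ for every mask $V$ of width $b$.

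Search for such a mask satisfying $V\circ\hat\Sigma\approx_{\kappa a^2}\hat\Sigma$ on $b$-sparse vectors. This is a semidefinite program of size $d^{O(b)}$, and $W$ is feasible. By (2.1), any solution satisfies
$$\Sigma\approx_{\kappa a}W\circ\hat\Sigma\approx_{\kappa a^2}W\circ V\circ\hat\Sigma\approx_{\kappa a}V\circ\Sigma\approx_aV\circ\hat\Sigma .$$
Return $V\circ\hat\Sigma$.

(iii) Start from single genes. Merge two clusters $A,B$ whenever their largest sample canonical correlation exceeds $2\zeta_{|A|+|B|}$. For clusters in different blocks this correlation is at most $\zeta_q/(1-\zeta_q)\le2\zeta_q$, where $q=|A|+|B|$. So every cluster stays inside one block.

At termination, the largest population canonical correlations satisfy $r_{AB}\le2\zeta_q(1+\zeta_q)+\zeta_q\le4\zeta_q$. Within each block,
$$\sum_{A\ne B}r_{AB}^2\le32C_0^2b^2\log d/n .$$
Let $P$ be the final partition mask. By Cauchy–Schwarz within each block,
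$$\pm(\Sigma-P\circ\Sigma)\preceq Cb\sqrt{\log d/n}\;P\circ\Sigma .$$
Also $\pm P\circ Z\preceq\zeta_b\,P\circ\Sigma$. Return $P\circ\hat\Sigma$. ∎

### A.4 Proof of Theorem 3.1

We work on $\mathcal E$, after which the argument is deterministic. Put $\Sigma_t=\Sigma+t\Lambda$, so that $\hat\Sigma_t-\Sigma_t=Z$. Masks leave $\Lambda$ unchanged. Hence, for every $t\ge0$,
$$W\circ\Sigma_t\approx_\kappa\Sigma_t,\qquad I\circ\Sigma_t\preceq\chi\Sigma_t .$$
Since $\Sigma\preceq\Sigma_t$, Lemma A.1(b) applied to the masks $W$ and $I$ gives
$$[Z]_{\Sigma_t}\le C\sqrt{L/n}.\tag{P.5}$$
By (2.1), (P.3) and the assumed sample size,
$$W\circ\hat\Sigma_t\approx_{\kappa e^{\epsilon/48}}\Sigma_t,\qquad\Lambda\approx_2I\circ\Sigma.\tag{P.6}$$

We claim that **if $M\approx_\Gamma\Sigma_t$, then the solution of (3.2) satisfies**
$$V\circ V\circ\hat\Sigma_t\approx_{\kappa^{10}e^{\epsilon/2}}\Sigma_t.\tag{P.7}$$

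*Step 1: the truth is feasible.* We have $W\circ M\preceq\tau M$, so Lemma A.2 gives $W\preceq\tau bR_M^{-1}$. By (P.6), the pair $(\Sigma_t,W)$ is feasible, with objective $[Z]_M$. By (P.5) and the equivalence of the local norms,
$$[Z]_M\le C\sqrt{L/n},\qquad[S-\Sigma_t]_M\le2[Z]_M+n^{-1/2}\le C\sqrt{L/n}.$$

*Step 2: the computed $V$ nearly preserves $\Sigma_t$.* Lemma A.3 applied to $W$ gives
$$\pm W\circ W\circ(S-\Sigma_t)\preceq Cb\sqrt{L/n}\;\Sigma_t .$$
The coefficient is an arbitrarily small multiple of $\epsilon$ when the constant in the theorem is large. Since $W\circ W\circ\Sigma_t\approx_{\kappa^2}\Sigma_t$, it follows that $W\circ W\circ S\approx_{\kappa_1^2}\Sigma_t$. By (P.6), we also have $W\circ W\circ\hat\Sigma_t\approx_{\kappa_1^2}\Sigma_t$.

Multiply the last constraint of (3.2) entrywise by $W\circ W$. Entrywise products commute, so
$$\Sigma_t\approx_{\kappa_1^2}W\circ W\circ S\approx_{\kappa_1}V\circ(W\circ W\circ\hat\Sigma_t)\approx_{\kappa_1^2}V\circ\Sigma_t .$$
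Thus $V\circ\Sigma_t\approx_{\kappa_1^5}\Sigma_t$, and consequently $V\circ V\circ\Sigma_t\approx_{\kappa_1^{10}}\Sigma_t$.

*Step 3: its square suppresses the noise.* Step 2 gives $V\circ M\preceq\kappa_1^5\Gamma^2M$. Lemma A.3 now applies to $V$, and
$$\pm V\circ V\circ Z\preceq Cb\sqrt{L/n}\;\Sigma_t .$$
Hence $V\circ V\circ\hat\Sigma_t$ approximates $\Sigma_t$ within the factor $\kappa_1^{10}e^{\epsilon/12}=\kappa^{10}e^{\epsilon/2}$. This proves (P.7).

*Step 4: iteration.* Since $\Sigma\preceq d\,(I\circ\Sigma)\preceq2d\Lambda$, the initial matrix satisfies $M\approx_{\Gamma/2}\Sigma_t$. Halving $t$ turns this into $M\approx_\Gamma\Sigma_t$. Then (P.7) restores the factor $\Gamma/2$, because $e^{\epsilon/2}\le2$. So (P.7) holds at every iteration.

When the algorithm stops, $t\Lambda\preceq(\epsilon/4)\Sigma_t$. This gives $\Sigma_t\approx_{e^{\epsilon/2}}\Sigma$ and proves the stated accuracy. Every iterate satisfies $M\succeq(2/\Gamma)\Sigma\succeq\Lambda/(\Gamma\chi)$. The algorithm therefore stops once $t\le\epsilon/(2\Gamma^2\chi)$.

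*Step 5: running time.* Rescale the genes so that $\Lambda=I$. The matrices $M$, $R_M$, $\Sigma_t$, $\hat\Sigma_t$ and their inverses then have norms polynomial in $Q=nd\chi\kappa/\epsilon$. The feasible set of (3.2) lies in a ball of radius polynomial in $Q$. By the slack in Lemma A.2 and (P.6), it contains a ball of radius $Q^{-O(1)}$ around $(\Sigma_t,W+\iota I)$, for a suitable $\iota=Q^{-O(1)}$. The ellipsoid method therefore solves (3.2) to the required accuracy in time polynomial in $d$ and $\log Q$. ∎

### A.5 Proof of Theorem 3.2

Condition on $\hat\Sigma$ in the event $\mathcal E$, and write $M=\hat M$. Then $M\approx_\gamma\Sigma$ with $\gamma\le\Gamma$, and $W\circ M^{-1}\preceq\tau M^{-1}$.

The vector $M^{-1}(\hat\delta-\delta)$ is centered Gaussian with covariance at most $(4\Gamma/n)M^{-1}$. By Lemma A.5, $\beta_M=M^{-1}\delta$ is feasible in (3.3) with probability at least $1-d^{-2}$.

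On this event, the optimality of $\hat\beta$ gives $\hat\beta^TM(\beta_M-\hat\beta)\ge0$. Applying Lemma A.4 to $M^{-1}$, we obtain
$$\|\beta_M-\hat\beta\|_M^2\le\delta^T(\beta_M-\hat\beta)\le2\lambda[\delta]^*_{M^{-1}}\le2\lambda\tau\sqrt{pb}\,\|\delta\|_{M^{-1}} .$$
Since $\|\beta_M\|_M=\|\delta\|_{M^{-1}}\ge\Delta/\sqrt\Gamma$,
$$\frac{\|\beta_M-\hat\beta\|_\Sigma^2}{\|\beta_M\|_\Sigma^2}\le C\sqrt{\frac{pbL}{n\Delta^2}}\le\frac{\epsilon^2}4 .$$
The angle between $\hat\beta$ and $\beta_M$ is thus at most $\arcsin(\epsilon/2)\le\epsilon$. Add the bound (3.1). ∎

### A.6 Proofs of Theorem 3.3 and Corollary 4.1

On $\mathcal E$ we have $\hat M\approx_\Gamma\Sigma$. So the ball $\{[\beta]^*_{\hat M}\le r\}$ lies in the fixed set $\mathcal T=\{[\beta]^*_\Sigma\le\Gamma^3r\}$. By (P.1), $\|\beta\|_\Sigma\le\Gamma^3r$ on $\mathcal T$. By Lemma A.5, the set $\Sigma^{1/2}\mathcal T$ has Gaussian width at most $Cr\sqrt L$.

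We use the matrix deviation inequality (Liaw et al. 2017). Let $G$ be a $\nu\times d$ standard Gaussian matrix, and let $T$ be a symmetric set of Gaussian width $\omega$ and radius $\rho$. With probability at least $1-2e^{-x^2}$,
$$\sup_{v\in T}\big|\|Gv\|_2-\sqrt\nu\|v\|_2\big|\le C(\omega+x\rho).$$
Apply this with $\nu=n-2$, and apply Lemma A.5 to $\hat\delta-\delta$. With probability at least $1-2d^{-2}$, all $\beta\in\mathcal T$ satisfy
$$\big|\|\beta\|_{\hat\Sigma}-\|\beta\|_\Sigma\big|\le\xi,\qquad|\beta^T(\hat\delta-\delta)|\le\xi,\qquad\text{where }\xi=C\sqrt{pbL/n}.$$

By Lemma A.4, $\beta^\circ=\beta^*/\Delta$ satisfies $[\beta^\circ]^*_{\hat M}\le r$. Hence $\beta^\circ/(1+\xi)$ is feasible in (3.4), and
$$\check\beta^T\delta\ge\frac{\Delta-\xi}{1+\xi}-\xi,\qquad\|\check\beta\|_\Sigma\le1+\xi .$$
It follows that $\cos\angle(\check\beta)\ge1-2\xi-2\xi/\Delta\ge\cos\epsilon$. This proves Theorem 3.3.

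For the corollary, use the same event with $\hat\delta=\delta=e_j$ and $\beta^\circ=\Omega e_j/\sqrt{\Omega_{jj}}$. Now $(\beta^{(j)})^T\Sigma\beta^\circ\ge1/(1+\xi)$, so
$$\|\beta^{(j)}-\beta^\circ\|_\Sigma^2\le(1+\xi)^2-\frac2{1+\xi}+1\le5\xi .$$
Every vector $v$ satisfies $|v_i|\le\sqrt{\Omega_{ii}}\|v\|_\Sigma$. Therefore, for all $i$ and $j$,
$$\Big|\frac{\beta_i^{(j)}}{\sqrt{\Omega_{ii}}}-\frac{\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}}\Big|\le\sqrt{5\xi}\le\frac\varrho4 .$$
Taking $j=i$ gives $\beta_i^{(i)}/\sqrt{\Omega_{ii}}\in[3/4,5/4]$. The stated threshold then separates the zero entries from the nonzero ones. ∎

### A.7 Proof of Theorem 3.4

Suppose that such an algorithm exists. Choose $\alpha>0$ so small that $c(1/2-\alpha)>1$ and $2\alpha<\eta(1/2-\alpha)$, and put $h=\lceil m^{1/2-\alpha}\rceil$.

Split the $2m$ vertices into two halves, which index the rows and columns of an $m\times m$ adjacency matrix. If a clique is planted, let $T$ be its set of rows and $U$ its set of columns. With probability tending to one, $|U|\in[h/3,2h/3]$.

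We run the procedure below for every integer $b$ in this range, and accept if some run returns a clique of size at least $h/3$. The null graph has no such clique with probability tending to one. It therefore suffices to recover $U$ when $b=|U|$. Condition on $T$ and $U$.

*Step 1: Gaussian samples.* This step follows the reductions of Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan, Bresler and Huleihel (2018). Let $a=1/\log m$, and let $\varphi_a$ be the $N(a,1)$ density. Define probability densities
$$q_1=\min(\varphi_a,2\varphi_0)+c_m(2\varphi_0-\varphi_a)_+,\qquad q_0=2\varphi_0-q_1,$$
where $c_m\in[0,1]$ normalizes $q_1$. Both can be sampled by rejection. The total variation distance from $q_1$ to $\varphi_a$ is at most $\bar\Phi(a^{-1}\log2-a/2)=o(m^{-2})$.

Replace each entry $e\in\{0,1\}$ by an independent draw from $q_e$. Up to total variation $o(1)$, the result is a standard Gaussian matrix plus $a\mathbf 1_T\mathbf 1_U^T$.

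Multiply on the left by a Haar orthogonal matrix, and keep the first $n'=2b^2\lceil\log^2m\rceil=o(m)$ rows. The first $n'$ coordinates of a uniform point on the sphere of radius $\sqrt m$ are within total variation $2(n'+3)/(m-n'-3)$ of independent standard normals (Diaconis and Freedman 1987). Up to total variation $o(1)$, we thus have $n'$ independent samples from
$$N\Big(0,\ I+\frac\rho b\mathbf 1_U\mathbf 1_U^T\Big),\qquad\rho=\frac{a^2b(h-b)}m\asymp\frac{m^{-2\alpha}}{\log^2m}.$$
The number $\rho$ is known. Our choice of $\alpha$ gives $m=o(d)$ and $b^{-\eta}=o(\rho)$.

*Step 2: hiding $U$ among decoy pathways.* Split the samples into $\lceil\log^2m\rceil$ batches of size $2b^2$. In each batch, do the following independently.

1. Append $\lfloor d/(2b)\rfloor-1$ independent blocks of $b$ genes, each with the same covariance as $U$.
2. Append independent standard normal genes until there are $d$ genes.
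3. Permute the genes uniformly at random.
4. Add $\delta=b^{-1/2}\mathbf 1$ to half of the samples, which form the second class.

The resulting model has $d/(2b)\le\Delta^2\le d/b$, with $\Delta$ known, and it belongs to $\mathcal P_b$ for large $m$. The entries of $\beta^*$ equal $b^{-1/2}/(1+\rho)$ on the correlated genes and $b^{-1/2}$ on the others.

*Step 3: reading off $U$.* Run the algorithm on each batch, and rescale its output so that $\beta^T\delta=\Delta^2$. If $\angle(\beta)\le b^{-\eta}$, then
$$\|\beta-\beta^*\|_2\le\|\beta-\beta^*\|_\Sigma=\Delta\tan\angle(\beta).$$
Label each gene according to which of the two possible values is nearer to $\beta_j$. A wrong label requires an error of at least $\rho/(4\sqrt b)$. A successful run therefore mislabels at most $16d\tan^2(b^{-\eta})/\rho^2=o(d)$ genes.

By the random permutation, all correlated genes have the same probability of a wrong label, and so do all the remaining genes. Each type makes up at least a third of the genes. Hence each gene is mislabeled with probability at most $1/3+o(1)$.

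The batches are independent. By Hoeffding's inequality and a union bound, a majority vote labels all $m$ original columns correctly with probability tending to one. This recovers $U$ and contradicts the conjecture. The reduction knows $\delta$ and can supply it to the algorithm. ∎
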